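\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\ve{\varepsilon}
\def\ef{\mathcal{F}}
\def\ee{\mathbb{E}}
\def\er{\mathbb{R}}
\def\prob{\mathbb{P}}
\def\TT{\mathcal{T}}
\def\II{\mathcal{I}}
\newcommand\ind[1]{1_{#1}}

\begin{document}

\title{Undiscounted optimal stopping of Feller processes:\\
an exact recurrence condition for classes of unbounded rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximise, over integrable stopping times of a Feller-Markov process, an undiscounted functional with a continuous running reward $f$ and a continuous terminal reward $g$, where $|f|$ and $g^+$ are dominated by given weights. Suppose that the weights are uniformly integrable over one return to a compact set, locally uniformly in the starting point, and that $f$ has negative mean under every invariant probability measure. Then the value function is continuous and the first entrance to the stopping set is optimal. No convergence of transition probabilities and no lower bound on $g$ are needed. Conversely, if the invariant measure is unique and integrates the weight of $f$, the return condition is necessary for this conclusion to hold for all such rewards. For positive recurrent Feller processes satisfying a local Harnack inequality, such as non-degenerate diffusions, the conclusion holds for every continuous integrable $f$ with negative mean if and only if the value is finite at one point for all constant negative $f$. The results contain the main theorem of Palczewski and Stettner (arXiv:1607.06018).
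\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a Feller-Markov process $(X_t)$ in a locally compact separable metric space $E$. Write $\prob^x$ for its law when $X_0=x$ and $\ee^x$ for the corresponding expectation. For continuous $f,g:E\to\er$ put
\begin{equation}\label{eqn:J}
J(x,\tau)=\ee^x\Big\{\int_0^\tau f(X_s)ds+g(X_\tau)\Big\}.
\end{equation}
We study the value functions
\begin{equation}\label{eqn:values}
v(x)=\sup_{\tau\in\TT_x}J(x,\tau),
\qquad
w(x)=\sup_\tau\liminf_{T\to\infty}J(x,\tau\wedge T),
\end{equation}
where $\TT_x$ is the set of stopping times with $\ee^x\{\tau\}<\infty$. Palczewski and Stettner \cite{PS16} proved that $w$ is continuous and that the first entrance to $\{g\ge w\}$ is optimal. They assume that the transition probabilities converge in total variation, at an integrable rate, to a measure $\mu$, that $f$ is bounded with $\mu(f)<0$, and that $g$ satisfies three integrability conditions. In their setting $v=w$. One of the three conditions, the integrability of $\sup_{t\ge0}g^+(X_t)$, forces $g$ to be bounded from above on the support of $\mu$. It excludes, for instance, $g(x)=x$ for an Ornstein--Uhlenbeck process.

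We determine what is needed for such a result. Fix continuous weights $F,G\ge1$ and consider rewards with $|f|\le cF$ and $g\le cG$ for some constant $c$. Let $\varrho$ be the first time $t\ge1$ at which $X_t$ belongs to a compact set $K$. Our condition, denoted by $(R)_{F,G}$, requires that for some $K$ the variables $\int_0^\varrho F(X_s)ds$ and $G(X_{\tau\wedge\varrho})$ be uniformly integrable, uniformly over stopping times $\tau$ and over starting points in compact sets. There are three main results.
\begin{itemize}
\item If $(R)_{F,G}$ holds and $\nu(f)<0$ for all invariant probability measures $\nu$, then $v$ is continuous and the first entrance to $\{g\ge v\}$ is optimal (Theorem \ref{thm:main}). The negative part of $g$ is arbitrary. It matters only for the equality $w=v$, which we characterise under a finite-horizon integrability assumption (Theorem \ref{thm:w}).
\item Let $\mu$ be an invariant probability measure with $\mu(F)<\infty$. The above conclusion holds for all rewards in the class with $\mu(f)<0$ if and only if $\mu$ is the only invariant probability measure and $(R)_{F,G}$ holds (Theorem \ref{thm:converse} and Corollary \ref{cor:iff}). This necessity concerns the whole class, not an individual pair $(f,g)$.
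\item Suppose that the process satisfies a local Harnack inequality and has an invariant probability measure $\mu$. For an individual $g$, the conclusion holds for all continuous $f\in L^1(\mu)$ with $\mu(f)<0$ if and only if the value at one point is finite for every constant $f<0$ (Theorem \ref{thm:harnack}).
\end{itemize}
The theorem of \cite{PS16} follows, with some of its assumptions removed (Corollary \ref{cor:PS}).

Earlier results for running rewards of variable sign rely on quantitative ergodicity. For bounded rewards, \cite{PS14} uses an integrable rate of convergence or a large deviations bound, and \cite{Stettner22} uses a continuous solution of the Poisson equation bounded on one side. Applications to impulse control are given in \cite{PS17,Stettner22}. Closest in spirit to our condition is \cite{Stettner86}, where the trajectory is split into excursions of square integrable length and optimality is obtained in a restricted class of rules; see the account in \cite[Section 1]{PS14}. That two value functions as in \eqref{eqn:values} can differ was shown for risk-sensitive functionals by Jelito and Stettner \cite{JS22}, who also give a sufficient condition for their equality. On the real line more explicit methods are available, see \cite{CS20,DK03}.

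The proofs adapt several known ideas. The basic estimate is a Wald-type bound over return cycles, as in the theory of stopping independent observations with a cost \cite{CRS71}. We subtract a potential from the functional as in \cite{PS14}, but use a resolvent, since the zero-potential need not exist. The resolvent is controlled by the Krylov--Bogolyubov argument familiar from semi-uniform ergodic theorems \cite{SS00}. The passage from nearly optimal to optimal stopping times follows \cite[Section 2.1]{PS14}. For necessity we use Simons' inequality \cite{Simons72}, in the way it is used to prove James' theorem on weak compactness.

Section \ref{sec:prem} introduces the assumptions and the cycle estimate. Sections \ref{sec:bounded} and \ref{sec:unbounded} solve the problem for bounded and unbounded rewards. Section \ref{sec:necessity} contains the converse, Section \ref{sec:sufficient} gives criteria for $(R)_{F,G}$, and Section \ref{sec:harnack} treats non-degenerate processes.

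\section{Preliminaries}\label{sec:prem}

We choose a metric on $E$ whose closed balls are compact. The process has infinite lifetime and is realised on the canonical space of c\`adl\`ag paths, with shifts $\theta_t$ and the usual augmented filtration $(\ef_t)$. Its semigroup is $P_t$ and its resolvent is $R_\alpha=\int_0^\infty e^{-\alpha t}P_t\,dt$. The set of invariant probability measures is denoted by $\II$. The following assumption is in force \emph{throughout the paper}.
\begin{description}
\item[(A1)] $P_t\,\mathcal C_0\subseteq\mathcal C_0$ for $t\ge0$, where $\mathcal C_0$ consists of the continuous functions vanishing at infinity.
\end{description}
Then $(X_t)$ is strong Markov and quasi left-continuous, and $P_t$ preserves bounded continuous functions. We use three further known facts.
\begin{description}
\item[(F1)] For a compact $\Gamma$ and $T,\ve>0$ there is a compact $L$ such that $\prob^x\{\exists_{t\le T}\ X_t\notin L\}\le\ve$ for all $x\in\Gamma$ \cite[Proposition 2.1]{PS10}.
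\item[(F2)] If $f,g$ are continuous and bounded, then $w_T(x)=\sup_{\tau\le T}J(x,\tau)$ is continuous in $(T,x)$, and $\int_0^tf(X_s)ds+w_{T-t}(X_t)$, $t\le T$, is a supermartingale; see \cite[Corollary 2.3]{Stettner11} and \cite[Section 3]{PS16}.
\item[(F3)] If $\sigma\le\tau$ are stopping times and $\sigma$ is $\prob^x$-a.s.\ finite, then $\tau(\omega)=\sigma(\omega)+\tau'(\omega,\theta_\sigma\omega)$ $\prob^x$-a.s., where $\tau'$ is $\ef_\sigma\otimes\ef_\infty$-measurable and each $\tau'(\omega,\cdot)$ is a stopping time (the Courr\`ege--Priouret theorem, see \cite[Chapter IV]{DM78}).
\end{description}

Let $L_0=\emptyset$. For $n\ge1$ let $L_n$ be the closed ball of radius $n$ about a fixed point, and let $\chi_n=\mathrm{dist}(\cdot,L_n)\wedge1$. The functions $\chi_n$ are continuous, decrease to $0$, and satisfy $\ind{L_{n+1}^c}\le\chi_n\le\ind{L_n^c}$. Put $\tau_A=\inf\{t\ge0:X_t\in A\}$. For a compact set $K$ and a stopping time $\tau$ define
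\[
\varrho=\inf\{t\ge1:\ X_t\in K\},\qquad \hat\tau=\inf\{t\ge\tau:\ X_t\in K\}.
\]
At these times, when finite, the process is in $K$. For any finite random time $\sigma$,
\begin{equation}\label{eqn:shift}
\varrho\le\sigma+\varrho\circ\theta_\sigma=\inf\{t\ge\sigma+1:\ X_t\in K\}.
\end{equation}

We call a family $(\xi_i)$ of non-negative random variables \emph{locally uniformly integrable} if
\[
\lim_{r\to\infty}\ \sup_{x\in\Gamma}\ \sup_i\ \ee^x\{\xi_i\ind{\xi_i>r}\}=0\qquad\text{for every compact }\Gamma.
\]
From now on $F,G:E\to[1,\infty)$ are continuous. Our recurrence condition is the following.
\begin{description}
\item[$(R)_{F,G}$] There is a compact set $K$ such that the variable $\int_0^\varrho F(X_s)ds$ and the family $\{G(X_{\tau\wedge\varrho}):\tau\text{ a stopping time}\}$ are locally uniformly integrable.
\end{description}
It implies that $\ee^x\{\varrho\}$ is bounded on compact sets. It remains true when $K$ is enlarged, so $(R)_{F,G}$ is equivalent to $(R)_{F,1}$ together with $(R)_{1,G}$. If $E$ is compact, it holds with $K=E$.

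The contribution of the states outside $L_n$ to the functional will be measured by
\[
\Delta_n(x,\tau)=\ee^x\Big\{\int_0^\tau(F\ind{L_n^c})(X_s)ds+\ind{X_\tau\notin L_n}\Big(\int_\tau^{\hat\tau}F(X_s)ds+G(X_\tau)\Big)\Big\}.
\]

\begin{lemma}\label{lem:cycle}
Under $(R)_{F,G}$ there are functions $a_n$, $n\ge0$, bounded on compact sets and decreasing to $0$ uniformly on compact sets, and constants $b_n\downarrow0$, such that
\begin{equation}\label{eqn:cycle}
\Delta_n(x,\tau)\le a_n(x)+b_n\ee^x\{\tau\},\qquad x\in E,\ \tau\in\TT_x.
\end{equation}
\end{lemma}
\begin{proof}
Let $A_n=\{\exists_{t\le\varrho}\ X_t\notin L_n\}$ and $\xi_n=\ind{A_n}\int_0^\varrho F(X_s)ds$. Define
\[
a_n(x)=\ee^x\{\xi_n\}+\sup_\sigma\ee^x\{(G\ind{L_n^c})(X_{\sigma\wedge\varrho})\},\qquad b_n=\sup_{y\in K}a_n(y).
\]
We have $\prob^x(A_n)\le\ee^x\{\varrho\}/T+\prob^x\{\exists_{t\le T}\ X_t\notin L_n\}$. By (F1), $\prob^x(A_n)\to0$ uniformly on compact sets. The variables in the definition of $a_n$ vanish outside $A_n$, so $(R)_{F,G}$ gives the stated properties of $a_n$ and $b_n$.

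Put $\varrho_0=0$ and $\varrho_{k+1}=\varrho_k+\varrho\circ\theta_{\varrho_k}$. These times are a.s.\ finite, $\varrho_k\ge k$, and $X_{\varrho_k}\in K$ for $k\ge1$. On $\{\varrho_k\le\tau<\varrho_{k+1}\}$ we have $\hat\tau\le\varrho_{k+1}$. Hence
\[
\Delta_n(x,\tau)\le\sum_{k\ge0}\ee^x\Big\{\ind{\varrho_k\le\tau}\Big(\xi_n\circ\theta_{\varrho_k}+(G\ind{L_n^c})(X_{\tau\wedge\varrho_{k+1}})\Big)\Big\}.
\]
The term $k=0$ is at most $a_n(x)$. For $k\ge1$, apply (F3) to $\varrho_k\le\tau\vee\varrho_k$ and use the strong Markov property. The $k$-th term is then at most $b_n\prob^x\{\varrho_k\le\tau\}\le b_n\prob^x\{\tau\ge k\}$. Summing over $k$ gives \eqref{eqn:cycle}.
\end{proof}

Two consequences of Lemma \ref{lem:cycle} will be used repeatedly. Taking $n=0$, the variables $\int_0^{\hat\tau}F(X_s)ds$ and $G(X_\tau)$ are integrable for $\tau\in\TT_x$; in particular $\hat\tau\in\TT_x$. Also, since $G$ is bounded on each $L_n$, for every $x$ and $M$
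\begin{equation}\label{eqn:UI}
\text{the family }\{G(X_\tau):\ \ee^x\{\tau\}\le M\}\text{ is $\prob^x$-uniformly integrable.}
\end{equation}

\begin{lemma}\label{lem:invariant}
Under $(R)_{F,G}$ the set $\II$ is non-empty, and $\nu(F\ind{L_n^c})\le b_n$ for $\nu\in\II$ and $n\ge0$. If $f$ is continuous and $|f|\le cF$, then $\nu\mapsto\nu(f)$ attains its maximum on $\II$.
\end{lemma}
\begin{proof}
Let $Q_t=t^{-1}\int_0^tP_s\,ds$. By \eqref{eqn:cycle}, $Q_t(F\ind{L_n^c})(x)\le a_n(x)/t+b_n$. So the measures $Q_t(x,\cdot)$, $t\ge1$, are tight, and their limit points as $t\to\infty$ are invariant. For $\nu\in\II$ and $\phi=(F\wedge r)\ind{L_n^c}$, Fatou's lemma for bounded functions gives $\nu(\phi)=\limsup_t\nu(Q_t\phi)\le b_n$. Letting $r\to\infty$ proves the bound. Thus $\II$ is tight and, being weakly closed, compact. The map $\nu\mapsto\nu(f)$ is continuous on $\II$ as the uniform limit of the maps $\nu\mapsto\nu((1-\chi_n)f)$.
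\end{proof}

\section{Optimal stopping with bounded rewards}\label{sec:bounded}

We begin with bounded rewards for which waiting far away is penalised. Only (A1) is used in this section.

\begin{prop}\label{prop:bounded}
Let $f,g$ be continuous and bounded, with $f=-1$ outside a compact set. Let $\delta\in(0,1)$ and suppose that $\nu(f)<-\delta$ for all $\nu\in\II$. Then there is a constant $C$ such that
\begin{equation}\label{eqn:coercive0}
J(x,\tau)\le C-\delta\,\ee^x\{\tau\},\qquad x\in E,\ \tau\in\TT_x.
\end{equation}
The function $v$ is bounded and continuous, and $\int_0^tf(X_s)ds+v(X_t)$ is a right-continuous supermartingale under every $\prob^x$.
\end{prop}
\begin{proof}
We first show that $\alpha R_\alpha f\le-\delta$ on $E$ for some $\alpha>0$. Otherwise there are $\alpha_k\to0$ and $x_k\in E$ such that the probability measures $\nu_k=\alpha_kR_{\alpha_k}(x_k,\cdot)$ satisfy $\nu_k(f)>-\delta$. Along a subsequence they converge vaguely to a measure $\nu$ of mass $p\in[0,1]$. For $\phi\in\mathcal C_0$ we have $|\nu_k(P_t\phi)-\nu_k(\phi)|\le2\alpha_kt\|\phi\|$, so $\nu P_t=\nu$ by (A1). Hence $\nu=0$ or $\nu/p\in\II$. As $f+1$ has compact support,
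\[
\lim_k\nu_k(f)=\nu(f+1)-1=\nu(f)-(1-p)<-\delta,
\]
which is a contradiction.

Fix such an $\alpha$ and put $q=R_\alpha f$. Dynkin's formula gives, for $\tau\in\TT_x$,
\begin{equation}\label{eqn:dynkin}
J(x,\tau)=q(x)+\ee^x\Big\{\int_0^\tau\alpha q(X_s)ds+(g-q)(X_\tau)\Big\}.
\end{equation}
This proves \eqref{eqn:coercive0} with $C=2\|q\|+\|g\|$. In the definition of $v(x)$ it suffices to consider $\tau$ with $J(x,\tau)\ge g(x)$, and these satisfy $\ee^x\{\tau\}\le M:=(C+\|g\|)/\delta$. Since $q<0$, \eqref{eqn:dynkin} gives for such $\tau$
\[
J(x,\tau)-J(x,\tau\wedge T)\le2\|g-q\|\,\prob^x\{\tau>T\}\le2\|g-q\|M/T.
\]
So $w_T\to v$ uniformly on $E$, and the remaining claims follow from (F2).
\end{proof}

\section{Optimal stopping with unbounded running and terminal rewards}\label{sec:unbounded}

In this section we assume $(R)_{F,G}$ and the following condition on the rewards.
\begin{description}
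\item[(D)] The functions $f,g$ are continuous, $|f|\le cF$ and $g\le cG$ for some $c\ge1$, and $\nu(f)<0$ for every $\nu\in\II$.
\end{description}
By Lemma \ref{lem:cycle}, $J(x,\tau)$ is well defined in $[-\infty,\infty)$ for $\tau\in\TT_x$. Clearly $v\ge g$. Define
\[
\tau^*=\inf\{t\ge0:\ g(X_t)\ge v(X_t)\}.
\]

\begin{theorem}\label{thm:main}
Under {\rm(A1)}, $(R)_{F,G}$ and {\rm(D)}, the function $v$ is finite and continuous, $\ee^x\{\tau^*\}$ is bounded on compact sets, and $J(x,\tau^*)=v(x)$ for every $x\in E$. Any optimal $\tau\in\TT_x$ satisfies $\tau\ge\tau^*$ $\prob^x$-a.s.
\end{theorem}

Two lemmas prepare the proof. Put
\[
\gamma=\max_K|g|,\qquad U(x)=\ee^x\Big\{\int_0^{\tau_K}F(X_s)ds\Big\},
\]
and introduce the truncated rewards
\[
f_n=(1-\chi_n)f-\chi_n,\qquad g_n=(1-\chi_n)g.
\]
Their functionals and value functions are denoted by $J_n$ and $v_n$. We allow $n=\infty$, with $\chi_\infty=0$, which gives the original problem. Note that $|f_n|\le cF$, $g_n\le cG$ and $|g_n|\le|g|$.

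\begin{lemma}\label{lem:approx}
The function $v$ is finite and continuous, and $v_n\to v$ uniformly on compact sets. There is a function $M$, bounded on compact sets, such that $\ee^x\{\tau\}\le M(x)$ whenever $\tau\in\TT_x$ and $J(x,\tau)\ge v(x)-1$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:invariant} there is $\delta\in(0,1/2)$ with $\max_{\nu\in\II}\nu(f)<-3\delta$. Fix $m\ge1$ with $2cb_m\le\delta$. We have
\begin{equation}\label{eqn:differences}
|f_l-f_n|\le2cF\ind{L_n^c},\qquad g_l-g_n\le cG\ind{L_n^c},\qquad 1\le n\le l\le\infty,\ n<\infty.
\end{equation}
For finite $n\ge m$, Lemma \ref{lem:invariant} therefore gives $\nu(f_n)<-2\delta$ for all $\nu\in\II$. So Proposition \ref{prop:bounded} applies to $(f_n,g_n)$ with $2\delta$ in place of $\delta$, and $v_n$ is continuous. Let $C$ be the constant it provides for $n=m$. By \eqref{eqn:differences} and \eqref{eqn:cycle}, for $m\le n\le\infty$ and $\tau\in\TT_x$,
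\[
J_n(x,\tau)\le J_m(x,\tau)+2c\Delta_m(x,\tau)\le C+2ca_m(x)-\delta\,\ee^x\{\tau\}.
\]
Hence $v$ is finite. Since $v_n(x)\ge-|g(x)|$, every $\tau\in\TT_x$ with $J_n(x,\tau)\ge v_n(x)-1$ satisfies
\begin{equation}\label{eqn:M}
\ee^x\{\tau\}\le M(x):=\frac{C+2ca_m(x)+|g(x)|+1}{\delta}.
\end{equation}

Let $m\le n<\infty$ and $\tau\in\TT_x$. By \eqref{eqn:differences}, $J(x,\tau)\le J_n(x,\tau)+2c\Delta_n(x,\tau)$. For a bound in the other direction we postpone stopping at states where $g$ may be very negative. Put $\tau'=\tau$ on $\{X_\tau\in L_n\}$ and $\tau'=\hat\tau$ otherwise. Then $\tau'\in\TT_x$ and, using $G\ge1$,
\begin{align*}
J_n(x,\tau)-J(x,\tau')
&=\ee^x\Big\{\int_0^\tau(f_n-f)(X_s)ds\\
&\qquad\quad+\ind{X_\tau\notin L_n}\Big(g_n(X_\tau)-\int_\tau^{\hat\tau}f(X_s)ds-g(X_{\hat\tau})\Big)\Big\}\\
&\le(2c+\gamma)\Delta_n(x,\tau).
\end{align*}
The suprema defining $v(x)$ and $v_n(x)$ can both be restricted to stopping times satisfying \eqref{eqn:M}. Therefore
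\[
|v(x)-v_n(x)|\le(2c+\gamma)\big(a_n(x)+b_nM(x)\big).
\]
The right-hand side tends to $0$ uniformly on compact sets, so $v$ is continuous.
\end{proof}

Write $Y_t=\int_0^tf(X_s)ds+g(X_t)$ and $Z_t=\int_0^tf(X_s)ds+v(X_t)$.

\begin{lemma}\label{lem:super}
We have $v\ge-cU-\gamma$. If $\tau\le\sigma$ belong to $\TT_x$, then $Z_\sigma$ is $\prob^x$-integrable and $\ee^x\{Z_\sigma|\ef_\tau\}\le Z_\tau$. In particular,
\begin{equation}\label{eqn:gap}
\ee^x\{(v-g)(X_\sigma)\}\le v(x)-J(x,\sigma).
\end{equation}
\end{lemma}
\begin{proof}
Stopping at $\tau_K$ shows that $v_n\ge-cU-\gamma$ for all $n\le\infty$. For finite $n\ge m$ the process $Z^n_t=\int_0^tf_n(X_s)ds+v_n(X_t)$ is a right-continuous supermartingale. On $[0,\sigma]$ it is dominated by the integrable variable $\|f_n\|\sigma+\|v_n\|$, so $\ee^x\{Z^n_\sigma|\ef_\tau\}\le Z^n_\tau$. Furthermore,
\[
Z^n_\sigma\ge-c\int_0^\sigma F(X_s)ds-cU(X_\sigma)-\gamma.
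\]
The right-hand side is integrable, because $\ee^x\{U(X_\sigma)\}=\ee^x\{\int_\sigma^{\hat\sigma}F(X_s)ds\}$. By Lemma \ref{lem:approx}, $Z^n_t\to Z_t$ for every $t$ along every path. The conditional Fatou lemma gives $\ee^x\{Z_\sigma|\ef_\tau\}\le Z_\tau$. The case $\tau=0$ yields the integrability of $Z_\sigma$ and \eqref{eqn:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Finiteness and continuity were shown in Lemma \ref{lem:approx}. Fix $x$ and choose $\sigma_k\in\TT_x$ with $J(x,\sigma_k)\ge v(x)-2^{-k}$, so that $\ee^x\{\sigma_k\}\le M(x)$. Let
\[
\tau_k=\inf\{t\ge0:\ (v-g)(X_t)\le1/k\}.
\]
These times increase to a limit $\tau_\infty\le\tau^*$. By \eqref{eqn:gap}, $\prob^x\{\sigma_k<\tau_k\}\le k2^{-k}$. By the Borel--Cantelli lemma, a.s.\ $\tau_k\le\sigma_k$ for all large $k$. Fatou's lemma then gives $\ee^x\{\tau_\infty\}\le M(x)$. By right-continuity $(v-g)(X_{\tau_k})\le1/k$, and by quasi left-continuity $X_{\tau_k}\to X_{\tau_\infty}$ a.s. Thus $(v-g)(X_{\tau_\infty})=0$ and $\tau_\infty=\tau^*$ a.s.

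Put $\eta_k=\sigma_k\wedge\tau_k$ and $B_k=\{\tau_k\le\sigma_k\}\in\ef_{\eta_k}$. By Lemma \ref{lem:super},
\[
\ee^x\{\ind{B_k}Y_{\sigma_k}\}\le\ee^x\{\ind{B_k}Z_{\sigma_k}\}\le\ee^x\{\ind{B_k}Z_{\eta_k}\}\le\ee^x\{\ind{B_k}Y_{\eta_k}\}+1/k.
\]
Outside $B_k$ we have $\eta_k=\sigma_k$, so $J(x,\eta_k)\ge v(x)-2^{-k}-1/k$. Almost surely $\eta_k=\tau_k$ for large $k$, hence $Y_{\eta_k}\to Y_{\tau^*}$. The variables $Y^+_{\eta_k}\le c\int_0^{\tau^*}F(X_s)ds+cG(X_{\eta_k})$ are uniformly integrable by \eqref{eqn:UI}. Fatou's lemma gives $J(x,\tau^*)\ge\limsup_kJ(x,\eta_k)=v(x)$.

Finally, if $\tau\in\TT_x$ is optimal, then $(v-g)(X_\tau)=0$ a.s.\ by \eqref{eqn:gap}, so $\tau\ge\tau^*$.
\end{proof}

\begin{remark}
The strict inequality in (D) cannot be weakened to $\nu(f)\le0$. For an Ornstein--Uhlenbeck process with $f=0$ and $g=\arctan$ no stopping time is optimal \cite[Section 2]{PS14}.
\end{remark}

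We turn to the function $w$ in \eqref{eqn:values}. It is the supremum of $J(x,\cdot)$ over bounded stopping times, so $w\le v$. The following assumption is used in \cite{PS16}.
\begin{description}
\item[(C2)] For every $x$ and all events $A_T\in\ef_T$ with $\prob^x(A_T)\to0$ as $T\to\infty$, we have $\ee^x\{\ind{A_T}g^-(X_T)\}\to0$.
\end{description}

\begin{theorem}\label{thm:w}
Let the assumptions of Theorem \ref{thm:main} hold.
\begin{enumerate}
\item[(i)] As $T\to\infty$, $J(x,\tau^*\wedge T)\to v(x)$ if and only if $\ee^x\{\ind{\tau^*>T}\,g^-(X_T)\}\to0$. In particular, under {\rm(C2)} we have $w=v$, and $\tau^*$ is optimal for $w$.
\item[(ii)] Suppose that $\ee^x\{\sup_{t\le T}g^-(X_t)\}<\infty$ for all $x$ and $T$. Then $w=v$ on $E$ if and only if the function
\[
u(x)=\inf\big\{\ee^x\{g^-(X_\sigma)\}:\ \sigma\text{ a bounded stopping time}\big\}
\]
is bounded.
\end{enumerate}
\end{theorem}
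\begin{proof}
(i) Write
\begin{align*}
J(x,\tau^*\wedge T)
&=\ee^x\Big\{\int_0^{\tau^*\wedge T}f(X_s)ds+\ind{\tau^*\le T}\,g(X_{\tau^*})+\ind{\tau^*>T}\,g^+(X_{\tau^*\wedge T})\Big\}\\
&\quad-\ee^x\{\ind{\tau^*>T}\,g^-(X_T)\}.
\end{align*}
The variable $g(X_{\tau^*})$ is integrable because $J(x,\tau^*)$ is finite. By dominated convergence and \eqref{eqn:UI}, the first expectation tends to $J(x,\tau^*)=v(x)$.

(ii) Define $u_k$ like $u$, but with $\sigma$ taking values in $\{j2^{-k}:0\le j\le k2^k\}$. By backward induction $u_k$ is a Borel function, and the infimum is attained by a stopping time $\sigma_k$ that does not depend on $x$. Rounding a bounded stopping time upwards and using dominated convergence, we get $g^-\ge u_k\downarrow u$. Put $\sigma_{T,k}=T+\sigma_k\circ\theta_T$.

Assume that $u$ is bounded. Consider the bounded stopping time equal to $\tau^*$ on $\{\tau^*\le T\}$ and to $\widehat{\tau^*}\wedge\sigma_{T,k}$ on $\{\tau^*>T\}$. The Markov property at $T$ gives
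\[
w(x)\ge\ee^x\{\ind{\tau^*\le T}Y_{\tau^*}\}-\ee^x\Big\{\ind{\tau^*>T}\Big(c\int_0^{\widehat{\tau^*}}F(X_s)ds+\gamma+u_k(X_T)\Big)\Big\}.
\]
Let $k\to\infty$ and then $T\to\infty$. By dominated convergence, $w(x)\ge v(x)$.

Conversely, assume that $w=v$. For a given $x$ take a bounded $\sigma$ with $J(x,\sigma)\ge v(x)-1$. By Lemma \ref{lem:super}, $g^-\le(v-g)+cU+\gamma$. Together with \eqref{eqn:gap} this gives
\[
u(x)\le\ee^x\{g^-(X_{\sigma\wedge\tau_K})\}\le\gamma+1+c\,\ee^x\{\ind{\sigma<\tau_K}U(X_\sigma)\}\le\gamma+1+cU(x).
\]
Now use the stopping time $\tau_K\wedge\sigma_{T,k}$, let $k\to\infty$, and insert the last bound:
\[
u(x)\le\gamma+\ee^x\{\ind{\tau_K>T}\,u(X_T)\}\le\gamma+\ee^x\Big\{\ind{\tau_K>T}\Big(\gamma+1+c\int_T^{\tau_K}F(X_s)ds\Big)\Big\}.
\]
Letting $T\to\infty$ yields $u\le\gamma$.
\end{proof}

Example \ref{ex:OU} below shows that $w\ne v$ can occur in (ii).

\section{Necessity of the recurrence condition}\label{sec:necessity}

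We now show that solvability of the stopping problems implies $(R)_{F,G}$. It is enough to test rewards bounded from below, for which $J(x,\tau)\in(-\infty,\infty]$ is defined for every $\tau\in\TT_x$.

\begin{theorem}\label{thm:converse}
Assume {\rm(A1)}. Let $\mathcal M$ be a non-empty set of probability measures on $E$ such that $\sup_{\nu\in\mathcal M}\nu(F\ind{L_n^c})\to0$. Suppose that for all continuous $f,g$ with
\[
-1\le f\le F,\qquad0\le g\le G,\qquad\sup_{\nu\in\mathcal M}\nu(f)<0,
\]
the function $v$ is finite and continuous, and for each $x$ the supremum defining $v(x)$ is attained. Then $(R)_{F,G}$ holds.
\end{theorem}

In view of Lemma \ref{lem:invariant}, the choice $\mathcal M=\II$ gives a converse to Theorem \ref{thm:main}. The proof uses two lemmas, the first of which is Simons' inequality.

\begin{lemma}[{\cite[Lemma 2]{Simons72}}]\label{lem:simons}
Let $(H_n)$ be a uniformly bounded sequence of real functions on a set $S$. Suppose that $\sum_n\lambda_nH_n$ attains its supremum on $S$ whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then
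\[
\inf\Big\{\sup_SH:\ H\text{ is a finite convex combination of the }H_n\Big\}\le\sup_{s\in S}\limsup_{n\to\infty}H_n(s).
\]
\end{lemma}

\begin{lemma}\label{lem:criterion}
Let $K$ be a compact set for which $\ee^x\{\varrho\}$ is bounded on compact sets. Suppose that $\ee^x\{\int_0^\varrho(\chi_nF)(X_s)ds\}\to0$ uniformly on compact sets. Then $\int_0^\varrho F(X_s)ds$ is locally uniformly integrable.
\end{lemma}
\begin{proof}
Let $N_n=\int_0^\varrho\ind{L_{n+1}}(X_s)ds$. By \eqref{eqn:shift} and the Markov property,
\[
\ee^x\{N_n^2\}\le2\,\ee^x\Big\{\int_0^\varrho\ind{L_{n+1}}(X_s)\,\varrho\circ\theta_s\,ds\Big\}\le2\,\ee^x\{\varrho\}\sup_{y\in L_{n+1}}\ee^y\{\varrho\}.
\]
Moreover, $\int_0^\varrho F(X_s)ds\le N_n\max_{L_{n+1}}F+\int_0^\varrho(\chi_nF)(X_s)ds$. Uniformly over $x$ in a compact set, the first term is bounded in $L^2$ for each $n$, and the second is arbitrarily small in $L^1$ for large $n$. This implies uniform integrability.
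\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Fix $\ve\in(0,1/2]$ and choose $m=m(\ve)\ge1$ with $\sup_{\nu\in\mathcal M}\nu(\chi_mF)<\ve/2$. The hypothesis applies to the pair $(\chi F-\ve,\chi G)$ for every continuous $\chi$ with $0\le\chi\le\chi_m$. For $n\ge m$ let $h_n^\ve$ be the value function corresponding to $\chi=\chi_n$. These functions are continuous, non-negative and non-increasing in $n$. We claim that they tend to $0$.

Fix $x$ and put, for $n\ge m$ and $\tau\in\TT_x$,
\[
H_n(\tau)=\ee^x\Big\{\int_0^\tau(\chi_nF)(X_s)ds+(\chi_nG)(X_\tau)-\ve\tau\Big\}.
\]
The hypothesis also applies to $(\chi_mF-\ve/2,\chi_mG)$. Denote the value of that problem at $x$ by $C\in[0,\infty)$. Then
\[
-\ve\,\ee^x\{\tau\}\le H_n(\tau)\le C-\tfrac\ve2\,\ee^x\{\tau\}.
\]
Let $S=\{\tau:\ \ee^x\{\tau\}\le2C/\ve\}$. The functions $H_n$ are uniformly bounded on $S$, negative outside $S$, and non-negative at $\tau=0$. In particular $h_n^\ve(x)=\sup_SH_n$.

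A convex series $\sum_{n\ge m}\lambda_nH_n$ is the functional corresponding to the continuous function $\chi=\sum_{n\ge m}\lambda_n\chi_n\le\chi_m$. By hypothesis it has a maximiser in $\TT_x$, and by the signs just noted the maximiser lies in $S$. Dominated convergence gives $H_n(\tau)\downarrow-\ve\,\ee^x\{\tau\}\le0$. Every finite convex combination of the $H_n$ dominates $H_l$ for large $l$. So Lemma \ref{lem:simons} yields $\lim_nh_n^\ve(x)=0$. By Dini's theorem the convergence is uniform on compact sets.

We have obtained
\begin{equation}\label{eqn:tail}
\ee^x\Big\{\int_0^\tau(\chi_nF)(X_s)ds+(\chi_nG)(X_\tau)\Big\}\le h_n^\ve(x)+\ve\,\ee^x\{\tau\},\qquad\tau\in\TT_x,\ n\ge m(\ve).
\end{equation}
Take $\ve=1/2$, $n=m(1/2)$ and $K=L_{n+1}$. Then $(\chi_nF)(X_s)\ge1$ for $s\in[1,\varrho)$, so
\[
\ee^x\{\varrho\wedge t\}-1\le h_n^{1/2}(x)+\tfrac12\ee^x\{\varrho\wedge t\}.
\]
Hence $\ee^x\{\varrho\}$ is bounded on compact sets. With this $K$ fixed, apply \eqref{eqn:tail} to stopping times $\tau\le\varrho$, and let $n\to\infty$ and then $\ve\to0$. The left-hand side tends to $0$ uniformly in $\tau\le\varrho$ and in $x$ from a compact set. Lemma \ref{lem:criterion} gives the condition on $F$. The condition on $G$ follows because each $(1-\chi_n)G$ is bounded.
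\end{proof}

\begin{cor}\label{cor:iff}
Assume {\rm(A1)}, and let $\mu\in\II$ satisfy $\mu(F)<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\II=\{\mu\}$ and $(R)_{F,G}$ holds.
\item[(b)] For all continuous $f,g$ such that $|f|/F$ and $g^+/G$ are bounded and $\mu(f)<0$, the functional \eqref{eqn:J} is well defined on each $\TT_x$ and the conclusions of Theorem \ref{thm:main} hold.
\item[(c)] For all continuous $f,g$ with $-1\le f\le F$, $0\le g\le G$ and $\mu(f)<0$, the function $v$ is finite and continuous, and an optimal $\tau\in\TT_x$ exists for each $x$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem \ref{thm:main} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume (c). Theorem \ref{thm:converse} with $\mathcal M=\{\mu\}$ gives $(R)_{F,G}$. If $\nu\in\II$ differs from $\mu$, choose a continuous $f$ with $|f|\le1$ and $\mu(f)<0<\nu(f)$, and take $g=0$. Then $\int_0^tP_sf(x)ds\le v(x)<\infty$ for all $x$ and $t$. By Fatou's lemma,
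\[
\nu(f)=\limsup_{t\to\infty}\nu\Big(t^{-1}\int_0^tP_sf\,ds\Big)\le0,
\]
a contradiction.
\end{proof}

\begin{example}
Convergence in total variation and locally bounded mean return times are not sufficient, even together. Let $E=\{0\}\cup\{1/n,\,n:\ n\ge2\}\subset\er$. The process jumps from $1/n$ to $n$ and from $n$ to $1/n$ at rate $1/n$. It jumps from $1/n$ to the absorbing state $0$ at rate $1/n^2$. The generator is a bounded operator on $\mathcal C_0$, so (A1) holds, and $P_t(x,\cdot)\to\delta_0$ in total variation. For $K=E\cap[0,1]$ we have $\ee^x\{\varrho\}\le2$ on $K$, and $\ee^x\{\varrho\}<\infty$ elsewhere. Take $g=0$, $f=-1$ on $K$ and $f=2$ outside $K$. Started at $1/n$, the process spends a mean time $n^2$ in each of the states $1/n$ and $n$ before absorption. So $v(1/n)\ge n^2$, whereas $v(0)=0$.
\end{example}

\section{Sufficient conditions for recurrence}\label{sec:sufficient}

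We give two criteria for $(R)_{F,G}$. The first uses assumption (A2) of \cite{PS16} without its requirement that $\ee^x\{\kappa(X_T)\}<\infty$. The second is a Lyapunov condition.
\begin{description}
\item[(A2$^-$)] There are a probability measure $\mu$, a function $\kappa$ bounded on compact sets and an integrable function $h$ on $[0,\infty)$ such that $\|P_t(x,\cdot)-\mu\|_{TV}\le\kappa(x)h(t)$.
\item[(L)] There are Borel functions $V,W\ge0$, with $V$ bounded on compact sets, and $b\ge0$, such that for all $x$ and all bounded stopping times $\tau$
\begin{equation}\label{eqn:lyap}
\ee^x\Big\{V(X_\tau)+\int_0^\tau W(X_s)ds\Big\}\le V(x)+b\,\ee^x\{\tau\}.
\end{equation}
Moreover, for each $\ve>0$, $F\le\ve W$ outside a compact set and $G-\ve V$ is bounded from above.
\end{description}

\begin{lemma}\label{lem:sufficient}
Assumption {\rm(A2$^-$)} implies $(R)_{1,1}$ and $\II=\{\mu\}$. Assumption {\rm(L)} implies $(R)_{F,G}$.
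\end{lemma}
\begin{proof}
Assume (A2$^-$). Choose $m$ with $\mu(\chi_m)\le1/2$ and put $K=L_{m+1}$. For a compact $\Gamma\supset K$ let
\[
e_n=\int_0^\infty\sup_{y\in\Gamma}|P_t\chi_n(y)-\mu(\chi_n)|\,dt.
\]
The integrand is at most $h(t)\sup_\Gamma\kappa$, and by (F1) it tends to $0$ as $n\to\infty$. So $e_n$ is finite and $e_n\to0$. The function $q=R_\alpha(\chi_n-\mu(\chi_n))$ satisfies $|q|\le e_n$ on $\Gamma$. By the strong Markov property, for $x\in\Gamma$,
\[
\ee^x\Big\{\int_0^\varrho e^{-\alpha s}\big(\chi_n(X_s)-\mu(\chi_n)\big)ds\Big\}=q(x)-\ee^x\{\ind{\varrho<\infty}\,e^{-\alpha\varrho}q(X_\varrho)\}\le2e_n.
\]
For $n=m$ the left-hand side is at least $\frac12\ee^x\{\int_0^\varrho e^{-\alpha s}ds\}-1$. Letting $\alpha\to0$ gives $\ee^x\{\varrho\}\le2+4e_m$ on $\Gamma$. For general $n$, letting $\alpha\to0$ then gives
\[
\ee^x\Big\{\int_0^\varrho\chi_n(X_s)ds\Big\}\le2e_n+\mu(\chi_n)(2+4e_m),\qquad x\in\Gamma.
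\]
Lemma \ref{lem:criterion} yields $(R)_{1,1}$, and $\II\ne\emptyset$ by Lemma \ref{lem:invariant}. The time averages of $P_t(x,\cdot)$ converge to $\mu$ for every $x$, so $\II=\{\mu\}$.

Assume (L). Choose a compact $K$ with $W\ge b+1$ outside $K$. Taking $\tau=\varrho\wedge t$ in \eqref{eqn:lyap} and letting $t\to\infty$ gives $\ee^x\{\varrho\}\le V(x)+b+1$. By Fatou's lemma, \eqref{eqn:lyap} extends to all $\tau\le\varrho$. So $\ee^x\{\int_0^\varrho W(X_s)ds\}$ and $\sup_\tau\ee^x\{V(X_{\tau\wedge\varrho})\}$ are bounded on compact sets. For each $\ve>0$ we have $\chi_nF\le\ve W$ for large $n$, and $(G-r)^+\le\ve V$ for large $r$. The first inequality and Lemma \ref{lem:criterion} give the condition on $F$. The second gives the condition on $G$.
\end{proof}

\begin{cor}\label{cor:PS}
Assume {\rm(A1)} and {\rm(A2$^-$)}. Let $f$ be continuous and bounded with $\mu(f)<0$. Let $g$ be continuous, with $\zeta^+=\sup_{t\ge0}g^+(X_t)$ locally uniformly integrable. Then the conclusions of Theorem \ref{thm:main} hold. If also {\rm(C2)} holds, then $w=v$ is continuous and $\tau^*$ is optimal for $w$.
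\end{cor}
\begin{proof}
For $G=1+g^+$ we have $G(X_{\tau\wedge\varrho})\le1+\zeta^+$, so $(R)_{1,G}$ follows from Lemma \ref{lem:sufficient}. Apply Theorems \ref{thm:main} and \ref{thm:w}(i).
\end{proof}

\begin{remark}
The last statement of Corollary \ref{cor:PS} is the final theorem of \cite[Section 4]{PS16} with three relaxations. The finite-horizon assumptions $(B)_T$ of that paper are dropped, the integrability of $\kappa(X_T)$ is dropped, and the locally uniform assumption (C2') is replaced by (C2).

The condition on $\zeta^+$ is restrictive. Since $\mu$ is ergodic, under $\prob^\mu=\int\prob^x\mu(dx)$ the process a.s.\ visits every given set $\{g>r\}$ of positive measure. So $\zeta^+=\infty$ $\prob^\mu$-a.s.\ unless $g$ is bounded from above on the support of $\mu$.
\end{remark}

\section{Optimal stopping of non-degenerate processes}\label{sec:harnack}

Uniform integrability comes for free when nearby starting points can be compared. We use a local parabolic Harnack inequality.
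\begin{description}
\item[(H)] For every compact $\Gamma$ there are a relatively compact open set $D\supset\Gamma$ and a constant $C_H$ such that, with $\sigma_i=i\wedge\tau_{D^c}$,
\[
\prob^x\{X_{\sigma_1}\in\cdot\,\}\le C_H\,\prob^y\{X_{\sigma_2}\in\cdot\,\},\qquad x,y\in\Gamma.
\]
\end{description}
An irreducible chain on a countable discrete space satisfies (H): take a finite $D$ within which all states of $\Gamma$ communicate, and apply the Markov property at time $1$. So does a diffusion in $\er^d$ with locally Lipschitz coefficients and an everywhere positive definite diffusion matrix. Indeed, for a ball $D$ and a continuous $\phi\ge0$, the function $(t,x)\mapsto\ee^x\{\phi(X_{t\wedge\tau_{D^c}})\}$ is a non-negative solution of the backward equation in $(0,\infty)\times D$. By the Harnack inequality \cite{KS81}, its maximum on $\{1\}\times\Gamma$ is at most a constant, independent of $\phi$, times its minimum on $\{2\}\times\Gamma$.

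\begin{theorem}\label{thm:harnack}
Assume {\rm(A1)} and {\rm(H)}, and let $\mu$ be an invariant probability measure. Then $\II=\{\mu\}$, and for a continuous function $g$ the following are equivalent.
\begin{enumerate}
\item[(a)] There is $x_0\in E$ such that $\sup_\tau\ee^{x_0}\{g(X_\tau)-\ve\tau\}<\infty$ for every $\ve>0$, where $\tau$ ranges over the elements of $\TT_{x_0}$ for which $g^-(X_\tau)$ is integrable.
\item[(b)] $(R)_{F,1+g^+}$ holds for every continuous $F\ge1$ with $\mu(F)<\infty$.
\item[(c)] For every continuous $f\in L^1(\mu)$ with $\mu(f)<0$, the functional \eqref{eqn:J} is well defined on each $\TT_x$ and the conclusions of Theorem \ref{thm:main} hold.
\end{enumerate}
These statements are true whenever $\ee^\mu\{\sup_{t\le1}g^+(X_t)\}<\infty$.
\end{theorem}

We start with a lemma that also covers the last assertion.

\begin{lemma}\label{lem:kac}
Assume {\rm(H)} and let $\mu\in\II$. Then $\II=\{\mu\}$. If $\mu(F)<\infty$ and $\ee^\mu\{\sup_{t\le1}G(X_t)\}<\infty$, then $(R)_{F,G}$ holds.
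\end{lemma}
\begin{proof}
If $\II$ has more than one element, it contains distinct ergodic measures $\nu_1,\nu_2$. Take $\phi\in\mathcal C_0$ with $\nu_1(\phi)\ne\nu_2(\phi)$, and let $p(x)=\prob^x\{t^{-1}\int_0^t\phi(X_s)ds\to\nu_1(\phi)\}$. By Birkhoff's theorem there are $x,y$ with $p(x)=1$ and $p(y)=0$. The event defining $p$ is shift invariant, so (H) with $\Gamma=\{x,y\}$ gives
\[
p(x)=\ee^x\{p(X_{\sigma_1})\}\le C_H\ee^y\{p(X_{\sigma_2})\}=C_Hp(y),
\]
a contradiction.

Fix a compact $K$ with $\mu(K)>0$. Let $N\in[3,\infty]$ be the third positive integer $k$ with $X_k\in K$, and put
\[
\xi=\int_0^1F(X_s)ds+\sup_{t\le1}G(X_t),\qquad\Xi=\sum_{0\le k<N}\xi\circ\theta_k.
\]
As in the proof of Kac's formula, extend the $\prob^\mu$-stationary sequence $(X_k,\xi\circ\theta_k)$ to negative $k$, and shift the $k$-th term of $\ind{X_0\in K}\Xi$ back by $k$. This gives
\[
\ee^\mu\{\ind{X_0\in K}\,\Xi\}=\ee^\mu\Big\{\xi\sum_{k\ge0}\ind{B_k}\Big\},
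\]
where $B_k$ is the event that $X_{-k}\in K$ and at most two of $X_{-k+1},\dots,X_0$ lie in $K$. At most three of the events $B_k$ occur, so the right-hand side is at most $3\ee^\mu\{\xi\}<\infty$. Hence $\ee^y\{\Xi\}<\infty$ for some $y\in K$.

Let $\Lambda=\int_0^\varrho F(X_s)ds+\sup_{t\le\varrho}G(X_t)$. Apply (H) to a compact $\Gamma\supset K$ and put $C_D=\max_{\bar D}F+\max_{\bar D}G$. By \eqref{eqn:shift}, $\Lambda\le C_D+\Lambda\circ\theta_{\sigma_1}$. Also $\sigma_2+\varrho\circ\theta_{\sigma_2}\le N$, so $\Lambda\circ\theta_{\sigma_2}\le\Xi$. The strong Markov property and (H) give, for $x\in\Gamma$ and $r>0$,
\[
\prob^x\{\Lambda>C_D+r\}\le\prob^x\{\Lambda\circ\theta_{\sigma_1}>r\}\le C_H\prob^y\{\Lambda\circ\theta_{\sigma_2}>r\}\le C_H\prob^y\{\Xi>r\}.
\]
Therefore $\Lambda$ is locally uniformly integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:harnack}]
Uniqueness of $\mu$ was shown in Lemma \ref{lem:kac}, which also gives (b) under the final condition of the theorem. Theorem \ref{thm:main} with $F=1+|f|$ gives (b)$\Rightarrow$(c), and the choice $f=-\ve$ gives (c)$\Rightarrow$(a).

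Assume (a) and put $G=1+g^+$. By Lemma \ref{lem:kac}, $(R)_{F,1}$ holds whenever $\mu(F)<\infty$, so it remains to prove $(R)_{1,G}$. Fix a compact $K\ni x_0$ for which $(R)_{1,1}$ holds. For $\ve>0$ define
\[
V(x)=\sup_{\tau\in\TT_x}\ee^x\{G(X_\tau)-\ve\tau\}\in[G(x),\infty].
\]

\emph{Step 1: $V(x_0)<\infty$.} For $\tau\in\TT_{x_0}$ let $\tau'=\tau$ on $\{g(X_\tau)\ge0\}$ and $\tau'=\hat\tau$ otherwise. Then $g(X_{\tau'})\ge g^+(X_\tau)-\max_K|g|$. Lemma \ref{lem:cycle}, with both weights equal to $1$, gives $\ee^{x_0}\{\tau'\}\le a_0(x_0)+b_0\ee^{x_0}\{\tau\}$. The claim follows by applying (a) to $\tau'$, with $\ve/b_0$ in place of $\ve$.

\emph{Step 2: $V$ is a Borel function and}
\begin{equation}\label{eqn:excessive}
\ee^x\{V(X_\tau)\}\le V(x)+\ve\,\ee^x\{\tau\},\qquad x\in E,\ \tau\in\TT_x.
\end{equation}
Let $V_T^n\ge0$ be the value function for the rewards $(-\ve,G\wedge n)$ and the horizon $T$. It is continuous and increases in $n$ and $T$. By Fatou's lemma its limit as $n,T\to\infty$ is $V$. By (F2),
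\[
\ee^x\{V^n_{n-\tau\wedge n}(X_{\tau\wedge n})\}\le V(x)+\ve\,\ee^x\{\tau\},
\]
and another application of Fatou's lemma gives \eqref{eqn:excessive}.

\emph{Step 3: the reward collected in one cycle.} Let $\ell=\inf_KV$, which is finite by Step 1. For a stopping time $\tau\le\varrho$ put $\tau'=\tau$ on $\{G(X_\tau)>\ell\}$ and $\tau'=\varrho$ otherwise. Then $V(X_{\tau'})\ge\ell+(G(X_\tau)-\ell)^+$. By \eqref{eqn:excessive}, for all $z\in E$,
\begin{equation}\label{eqn:psi}
\ee^z\{(G(X_\tau)-\ell)^+\}\le\psi(z):=V(z)-\ell+\ve\,\ee^z\{\varrho\}.
\end{equation}
In particular $\psi\ge0$.

\emph{Step 4: uniform integrability.} Apply (H) to a compact $\Gamma\supset K$, and choose $y\in K$ with $V(y)\le\ell+\ve$. With $\varrho_3$ as in the proof of Lemma \ref{lem:cycle}, we have $\sigma_2+\varrho\circ\theta_{\sigma_2}\le\varrho_3$. So by \eqref{eqn:excessive},
\[
\ee^y\{\psi(X_{\sigma_2})\}\le V(y)-\ell+\ve\,\ee^y\{\sigma_2+\varrho\circ\theta_{\sigma_2}\}\le\ve C_K,\qquad C_K:=1+3\sup_{z\in K}\ee^z\{\varrho\}.
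\]
Let $r\ge\ell\vee\max_{\bar D}G$, $x\in\Gamma$ and $\tau\le\varrho$. On $\{\tau<\sigma_1\}$ we have $G(X_\tau)\le r$. On $\{\tau\ge\sigma_1\}$ we have $\tau-\sigma_1\le\varrho\circ\theta_{\sigma_1}$ by \eqref{eqn:shift}. Thus (F3), the strong Markov property, \eqref{eqn:psi} and (H) give
\[
\ee^x\{(G(X_\tau)-r)^+\}\le\ee^x\{\psi(X_{\sigma_1})\}\le C_H\,\ee^y\{\psi(X_{\sigma_2})\}\le\ve\,C_HC_K.
\]
The constants $C_H$ and $C_K$ do not depend on $\ve$. Since $\ve>0$ is arbitrary, $(R)_{1,G}$ follows.
\end{proof}

\begin{example}\label{ex:OU}
Let $dX_t=-X_tdt+\sqrt2\,dB_t$, where $B$ is a Brownian motion, so that $\mu$ is the standard normal law. The statements of Theorem \ref{thm:harnack} hold if and only if
\begin{equation}\label{eqn:OU}
g^+(x)=o\big(e^{x^2/2}/|x|\big)\qquad\text{as }|x|\to\infty.
\end{equation}
As is usual in dimension one \cite{DK03}, the threshold is set by the scale function $s(x)=\int_0^xe^{y^2/2}dy$, which satisfies $|s(x)|\sim e^{x^2/2}/|x|$.

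The generator maps $V=\sqrt{1+s^2}$ to $(s')^2(1+s^2)^{-3/2}$, which is bounded by a constant $b$. Hence $\ee^x\{V(X_\tau)\}\le V(x)+b\,\ee^x\{\tau\}$ for $\tau\in\TT_x$, and \eqref{eqn:OU} implies (a). Conversely, suppose that \eqref{eqn:OU} fails. By symmetry we may assume that $g(x_k)\ge c\,s(x_k)$ with $c>0$ and $x_k\to\infty$. Given a compact $K$, put $a=\max K$, start at $a+1$, and let $\tau_k\le\varrho$ be the exit time from $(a,x_k)$. Then
\[
\ee^{a+1}\{g^+(X_{\tau_k})\ind{X_{\tau_k}=x_k}\}\ge c\,s(x_k)\,\frac{s(a+1)-s(a)}{s(x_k)-s(a)}\longrightarrow c\big(s(a+1)-s(a)\big)>0,
\]
so (b) fails.

Now take $f=-1$ and $g=-|s|$. The variances of $X_t$, $t\le T$, are bounded by a constant smaller than $1$. By the Gaussian bound for suprema, $\sup_{t\le T}|s(X_t)|$ is integrable, so $s(X_t)$ is a martingale. In Theorem \ref{thm:w}(ii) we therefore have $u=|s|$, and $w\ne v$.
\end{example}

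\begin{example}
Let $dX_t=-\beta X_t(1+X_t^2)^{-1}dt+\sqrt2\,dB_t$ with $1<\beta\le2$. Assumptions (A1) and (H) hold, and the invariant density is proportional to $(1+x^2)^{-\beta/2}$, so Theorem \ref{thm:harnack} applies. The drift is bounded by $1$, which gives $\prob^0\{|X_t|>2t\}\le2e^{-t/4}$. On the other hand, $\mu\{|x|>2t\}$ is of order $t^{1-\beta}$. Hence $\|P_t(0,\cdot)-\mu\|_{TV}$ is not integrable in $t$, and the theorem of \cite{PS16} does not cover this process even for bounded rewards.
\end{example}

\begin{thebibliography}{99}

\bibitem{CRS71}
Y.~S. Chow, H.~Robbins and D.~Siegmund, \emph{Great Expectations: The Theory of Optimal Stopping}, Houghton Mifflin, 1971.

\bibitem{CS20}
S.~Christensen and T.~Sohr, \emph{General optimal stopping with linear costs}, arXiv:2001.09470.

\bibitem{DK03}
S.~Dayanik and I.~Karatzas, \emph{On the optimal stopping problem for one-dimensional diffusions}, Stochastic Process. Appl. \textbf{107} (2003), 173--212.

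\bibitem{DM78}
C.~Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential}, North-Holland, 1978.

\bibitem{JS22}
D.~Jelito and \L.~Stettner, \emph{Risk-sensitive optimal stopping with unbounded terminal cost function}, Electron. J. Probab. \textbf{27} (2022); arXiv:2104.00731.

\bibitem{KS81}
N.~V. Krylov and M.~V. Safonov, \emph{A certain property of solutions of parabolic equations with measurable coefficients}, Math. USSR-Izv. \textbf{16} (1981), 151--164.

\bibitem{PS10}
J.~Palczewski and \L.~Stettner, \emph{Finite horizon optimal stopping of time-discontinuous functionals with applications to impulse control with delay}, SIAM J. Control Optim. \textbf{48} (2010), 4874--4909.

\bibitem{PS14}
J.~Palczewski and \L.~Stettner, \emph{Infinite horizon stopping problems with (nearly) total reward criteria}, Stochastic Process. Appl. \textbf{124} (2014), 3887--3920.

\bibitem{PS16}
J.~Palczewski and \L.~Stettner, \emph{Undiscounted optimal stopping with unbounded rewards}, arXiv:1607.06018.

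\bibitem{PS17}
J.~Palczewski and \L.~Stettner, \emph{Impulse control maximizing average cost per unit time: a nonuniformly ergodic case}, SIAM J. Control Optim. \textbf{55} (2017); arXiv:1606.08731.

\bibitem{Simons72}
S.~Simons, \emph{A convergence theorem with boundary}, Pacific J. Math. \textbf{40} (1972), 703--708.

\bibitem{Stettner86}
\L.~Stettner, \emph{On the Poisson equation and optimal stopping of ergodic Markov processes}, Stochastics \textbf{18} (1986), 25--48.

\bibitem{Stettner11}
\L.~Stettner, \emph{Penalty method for finite horizon stopping problems}, SIAM J. Control Optim. \textbf{49} (2011), 1078--1099.

\bibitem{Stettner22}
\L.~Stettner, \emph{On an approximation of average cost per unit time impulse control of Markov processes}, SIAM J. Control Optim. \textbf{60} (2022); arXiv:2205.14642.

\bibitem{SS00}
R.~Sturman and J.~Stark, \emph{Semi-uniform ergodic theorems and applications to forced systems}, Nonlinearity \textbf{13} (2000), 113--143.

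\end{thebibliography}

\end{document}
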